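# How Wide Must a ResNEst Be? Sharp Conditions for Representation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lee, Garudadri and Rao (2021) proved that a local minimum of a residual nonlinear estimator (ResNEst) is as good as the best linear prediction from all of its features. Their theorem assumes that the features entering the last block can be recovered from the residual representation, which forces the width $M$ to grow linearly with the depth. We replace this assumption by a weaker rank condition, and show that the new condition is also necessary at almost every parameter point of a tanh network. Two sharp widths follow. For weights in general position the threshold is an explicit number $M^*$, about half of the earlier requirement when all blocks have equal size. Without any rank assumption, the guarantee holds at every differentiable local minimum once $M\ge\min\{p,q,N\}$. Here $p$ and $q$ are the total dimensions read from and written to the residual representation, and $N$ is the sample size. In particular, width $N$ suffices at every depth. The terms $p$ and $q$ are optimal, and $N$ is optimal up to a factor of four. Narrower networks can have local minima that are worse than a linear predictor. Finally, under weight decay, a regularized form of the guarantee holds at a width that depends on neither the depth nor the sample size.

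## 1 Introduction

Residual connections (He et al., 2016) are meant to keep what early layers have computed available to the output layer. Whether a trained network uses this information is a question about a non-convex landscape. For one residual block, every local minimum is at least as good as the best linear predictor (Shamir, 2018; Kawaguchi and Bengio, 2019). A chain of blocks is harder to analyze, because the weights that send a feature to the output also change all later features.

The strongest guarantee we know for such chains is Theorem 1 of Chen et al. (2021). It states that a local minimum of a ResNEst attains the *empirical risk lower bound* (ERLB), the risk of the best linear prediction from the input and the features of all blocks together. It requires the columns of the expansion layer and of the output matrices of all blocks but the last to be jointly independent. The earlier multi-block theorem of Yun et al. (2019) also rests on rank conditions, whose weakening or removal was left open. This leads to the question we study: *Exactly when is every local minimum of a deep residual network as good as its own features allow?*

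Our contributions are as follows.

**An exact condition.** A differentiable local minimum can miss the ERLB only if its weights contain a rank pattern that we call an obstruction (Theorem 1). Conversely, every regular point with an obstruction is such a local minimum for some dataset (Theorem 2).

**The optimal width in general position.** The width required by Chen et al. can be lowered to $M^*$. Below $M^*$, almost every weight configuration of a tanh network is a local minimum that misses the ERLB for some dataset (Theorem 3).

**Guarantees without rank assumptions.** Width $\min\{p,q,N\}$ suffices at all differentiable local minima, and ReLU and tanh networks give matching lower bounds (Theorem 4). To our knowledge, $M\ge N$ is the first sufficient width for a chain of blocks that does not grow with the depth.

**Linear predictors and saddle points.** The bottleneck condition of Chen et al. does not by itself make local minima as good as linear predictors. Of the two conditions of Yun et al., one can be removed and the other cannot (Propositions 3 and 4).

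**Weight decay.** With weight decay, a width determined by the norm of the weights and the decay coefficient gives a nuclear-norm version of the ERLB (Theorem 5).

## 2 ResNEsts and their reference models

Section 2.1 fixes the model. Sections 2.2 and 2.3 describe the two models to which it is compared.

### 2.1 Reading from and writing to the residual representation

An $L$-block ResNEst of width $M$, with $L\ge1$, maps $x\in\mathbb R^{N_{in}}$ to $\hat y\in\mathbb R^{N_o}$ by

$$
v_0=x,\quad x_0=W_0v_0,\qquad v_j=\psi_j(U_jx_{j-1};\theta_j),\quad x_j=x_{j-1}+W_jv_j,\qquad \hat y=W_{L+1}x_L ,
$$

where $1\le j\le L$. Here $U_j\in\mathbb R^{R_j\times M}$, and $W_i\in\mathbb R^{M\times K_i}$ for $0\le i\le L$, with $K_0=N_{in}$. The maps $\psi_j$ are arbitrary. This is the model of Chen et al. with the first linear layer of each block displayed. A block without such a layer is covered by freezing $U_j=I$.

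Put $U_{L+1}=W_{L+1}$ and $R_{L+1}=N_o$. For $0\le i\le L$ define

$$
W_{\le i}=\begin{bmatrix}W_0&\cdots&W_i\end{bmatrix},\qquad
U_{>i}=\begin{bmatrix}U_{i+1}\\ \vdots\\ U_{L+1}\end{bmatrix},\qquad
q_i=\sum_{l=0}^{i}K_l,\qquad p_i=\sum_{j=i+1}^{L+1}R_j .
$$

Thus $q_i$ dimensions are written up to block $i$, and $p_i$ dimensions are read after it. We abbreviate $W=W_{\le L}$, $U=U_{>0}$, $q=q_L$ and $p=p_0$.

Given data $\{(x^n,y^n)\}_{n=1}^N$, problem (P) is to minimize $\mathcal R=\frac1N\sum_n\ell(\hat y(x^n),y^n)$ over all trainable parameters.

Our lower bounds use **$\sigma$-blocks**, where $\sigma$ is ReLU or tanh. A $\sigma$-block has $\max\{R_j,K_j\}$ units. Unit $\nu$ computes $\sigma(z_{r(\nu)}+\theta_\nu)$ from one coordinate of $z=U_jx_{j-1}$ and adds the result to one coordinate of $v_j$. Every coordinate of $z$ and of $v_j$ is used by some unit, and all weights and biases are trainable. For $R_j=K_j$ this is the usual residual function $W_j\,\sigma(U_jx_{j-1}+\theta_j)$.

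### 2.2 The empirical risk lower bound

Stack the features into $v=(v_0,\dots,v_L)\in\mathbb R^q$. The augmented ResNEst of Chen et al. keeps these features and predicts with a free matrix $H\in\mathbb R^{N_o\times q}$. Its risk is

$$
\mathcal A(H)=\frac1N\sum_{n=1}^N\ell\big(Hv(x^n),y^n\big).
$$

The ERLB is $\inf_H\mathcal A(H)$. Since $\mathcal R=\mathcal A(W_{L+1}W)$, the gap

$$
\epsilon=\mathcal R-\inf_H\mathcal A(H)
$$

is nonnegative. If $\epsilon=0$, the network is at least as good as every linear predictor from the input, and every linear predictor from any representation $x_i$.

### 2.3 The associated DenseNEst and regular points

The output depends on $(U,W)$ only through the products $Z_{ji}=U_jW_i$ with $0\le i<j\le L+1$. Treating these as free parameters gives a densely connected model, the *associated DenseNEst*:

$$
v_j=\psi_j\Big(\sum_{i<j}Z_{ji}v_i;\theta_j\Big),\qquad f(x;Z,\theta)=\sum_{i=0}^LZ_{L+1,i}v_i .
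$$

Call a parameter point of the ResNEst **regular** if the partial derivatives of $f$ with respect to the entries of $(Z,\theta)$ are linearly independent functions of $x$ at that point.

**Proposition 1.** *For tanh-blocks of any sizes and any width $M\ge1$, Lebesgue-almost every parameter point is regular.*

Appendix A.1 contains the proof.

## 3 ResNEsts attain ERLBs unless their weights are obstructed

**Assumption 1.** For every $y$, the map $\hat y\mapsto\ell(\hat y,y)$ is convex and differentiable.

**Assumption 2.** All $U_j$ are trainable. At the parameter point considered, each $\psi_j(\cdot\,;\theta_j)$ is differentiable at the $N$ points $U_jx_{j-1}(x^n)$.

**Definition 1.** A pair $(i,k)$ with $0\le i\le k\le L$ is an **obstruction** if the following four conditions hold.

- (O1) The columns of $W_{\le i}$ are linearly dependent.
- (O2) $\operatorname{rank}U_{>i}=M$.
- (O3) $c^TU_{>k}=0$ for some $c=(c_{k+1},\dots,c_{L+1})$ with $c_j\in\mathbb R^{R_j}$ and $c_{L+1}\ne0$.
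- (O4) $\operatorname{rank}W_{\le k}=M$.

An index $i$ is **congested** if (O1)–(O3) hold with $k=i$.

Padding $c$ with zeros shows that the first index of an obstruction is congested.

**Theorem 1.** *Let Assumption 1 hold, and consider a local minimizer of (P) with $\epsilon>0$. Then*

*(a) some index is congested;*

*(b) if Assumption 2 holds, there is an obstruction, and $M<N$.*

**Theorem 2.** *Let $\ell$ be the squared loss, and let each $\psi_j$ be twice continuously differentiable in all its arguments. Every regular point with an obstruction is, for some finite dataset, a local minimizer of (P) with $\epsilon>0$.*

The proofs are in Appendices A.2 and A.3. For smooth blocks with trainable $U_j$, the two theorems give a characterization: a regular point is a local minimizer with $\epsilon>0$ for some dataset if and only if it has an obstruction.

The idea behind Theorem 1(b) is that $U_j$ can be changed freely off the span of the training representations it reads. Such changes preserve the forward pass, and they enter the backward pass polynomially. Stationarity under small changes therefore extends to arbitrarily large ones, which can be used to let a chosen direction bypass the blocks.

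**Remark 1.** Theorem 1(a) contains the guarantee of Chen et al. They assume that $M\ge N_o$ and that $W_{\le L-1}$ has independent columns. The second assumption excludes (O1) for $i<L$, and congestion at $i=L$ would force $M<N_o$. Our proof varies only $W_{L+1}$ and one $W_i$ for which (O1) holds. It therefore also covers their formulation in which only $W_L$ and $W_{L+1}$ are trained.

### 3.1 The optimal width for weights in general position

**Assumption 3.** $W_{\le i}$ has independent columns for every $i$ with $p_i>M$.

This assumption can be met exactly when $M$ is at least

$$
M^*=\max_{0\le i\le L}\min\{p_i,q_i\}.
$$

**Theorem 3.** *(a) Under Assumption 1, every local minimizer of (P) that satisfies Assumption 3 has $\epsilon=0$. If $M\ge M^*$, Assumption 3 holds at almost every parameter point.*

*(b) Let $M<M^*$, with tanh-blocks and the squared loss. Then almost every parameter point is, for some dataset, a local minimizer of (P) with $\epsilon>0$.*

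See Appendix A.4. Part (a) needs no differentiability of the blocks. By part (b), no condition on the weights that holds on a set of positive measure can give the guarantee for all datasets below $M^*$.

The width required by Chen et al. is $\max\{N_o,q_{L-1}\}$, and $M^*$ never exceeds it. If all $K_i$ and $R_j$ equal $K$, the requirement falls from $LK$ to $\lfloor L/2+1\rfloor K$.

At the same width, local minimality passes to the whole associated DenseNEst.

**Proposition 2.** *Let $M\ge M^*$ and let all $U_j$ be trainable. For any loss and any blocks, a local minimizer of (P) at which all $W_{\le i}$ and $U_{>i}$ have full rank induces a local minimizer of the associated DenseNEst.*

The proof is in Appendix A.5.

### 3.2 How wide is wide enough without rank assumptions?

A rank condition that holds almost everywhere may still fail at local minimizers. The next theorem imposes none.

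**Theorem 4.** *(a) Let Assumption 1 hold. If*

$$
M\ge\min\{p,q,N\},
$$

*then every local minimizer of (P) that satisfies Assumption 2 has $\epsilon=0$. If $M\ge p$, Assumption 2 is not needed.*

*(b) Consider ReLU-blocks or tanh-blocks of any sizes, the squared loss, and $N_{in},N_o\ge2$. Let $M<\min\{p,q\}$ and $N\ge4M$. Then some dataset of size $N$ has a local minimizer that satisfies Assumption 2, has positive risk, and has ERLB zero.*

*(c) If in (b) we also have $N_{in}>N_o$ and $M\le q-N_o$, the dataset can be chosen so that a linear predictor fits it exactly.*

The proof is in Appendix A.6.

The number $p$ does not involve the input dimension, so the input space need not be expanded. For instance, take $N_{in}=3072$, $N_o=10$, and twenty blocks with $K_j=R_j=16$. The earlier theorem needs width $3376$ and a rank assumption. Theorem 4(a) needs width $330$ and no assumption on the weights.

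Part (c) shows that the *bottleneck condition* $M\ge q_{L-1}$ of Chen et al. cannot stand in for their rank assumption. Take $L=1$, $N_{in}=M=3$ and $N_o=K_1=R_1=2$. The bottleneck condition holds and $M\ge N_o$, yet a local minimum can be strictly worse than a linear predictor.

**Remark 2.** The bounds $q$ and $N$ do require differentiability. Let $L=N=N_{in}=N_o=K_1=1$, $R_1=M$ and $\psi_1(z)=\|z\|_1$, with the single example $(1,-1)$. Near $W_0=0$, $U_1=I$, $W_1=2e_1$, $W_2=e_1^T$, the output $W_2W_0+W_2W_1\|U_1W_0\|_1$ is nonnegative. This point is thus a local minimizer with squared loss $1$ and ERLB zero. Here $q=2$, while $M=p-1$ is arbitrary.

### 3.3 Saddle points and the coverage conditions

**Proposition 3.** *Let $\ell$ be convex and twice differentiable. Through every point with $\epsilon>0$ and no congested index there is a line along which the features are constant and the risk has, at that point, either nonzero slope or strictly negative curvature.*

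See Appendix A.7. In particular, under Assumption 3 or for $M\ge p$, every twice differentiable critical point above the ERLB has a negative Hessian eigenvalue.

Yun et al. (2019) study the case $N_o=1$ with $W_0=U_1=I$ frozen. They show that a twice differentiable critical point either is as good as the best linear predictor or has a negative Hessian eigenvalue, under two conditions:

- *Representation coverage:* the average of $\ell''\,x_Lx_L^T$ has full rank.
- *Parameter coverage:* the rows of $U_2,\dots,U_L$ do not span $\mathbb R^M$.

Parameter coverage alone excludes congestion. Indeed, (O1) fails at $i=0$. For $i\ge1$, (O3) places the single output row in the row span of $U_{i+1},\dots,U_L$, and (O2) then makes that span all of $\mathbb R^M$. For empirical risks, Proposition 3 therefore removes representation coverage and replaces the linear benchmark by the ERLB.

Yun et al. conjectured that critical points remain of good quality when parameter coverage fails. Measured against linear predictors, this is false.

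**Proposition 4.** *Consider the scalar two-block network*

$$
x_1=x+w_1x^2,\qquad x_2=x_1+w_2(ux_1)^2,\qquad \hat y=w_3x_2 .
$$

*There is a finite dataset with $y^n=x^n$ on which the squared loss has a local minimizer that has positive risk and satisfies representation coverage.*

The proof is in Appendix A.8.

## 4 Weight decay makes the width independent of depth and sample size

By Theorem 4(b), no fixed width serves all depths and all datasets in (P). Weight decay changes this, at the price of a regularized benchmark. Let

$$
B=\tfrac12\big(\|U\|_F^2+\|W\|_F^2+\|\theta\|^2\big),
$$

and let $\|\cdot\|_*$ be the nuclear norm.

**Assumption 4.** The inputs satisfy $\|x^n\|\le1$, and $\ell$ is $\rho$-Lipschitz in $\hat y$. The blocks are $\psi_j(z;\theta_j)=\sigma_j(z+\theta_j)$, where $\sigma_j:\mathbb R^{R_j}\to\mathbb R^{K_j}$ is $1$-Lipschitz and $\sigma_j(0)=0$. All parameters are trainable.

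**Theorem 5.** *Let Assumptions 1 and 4 hold, and let $\lambda>0$. Put $\Gamma(B)=\rho\sqrt{1+2B}\,(1+Be^B)^2$. At every local minimizer of $\mathcal R+\lambda B$,*

$$
\operatorname{rank}U=\operatorname{rank}W\le\Gamma(B)^2/\lambda^2 .
$$

*If $M>\Gamma(B)^2/\lambda^2$, then moreover*

$$
\mathcal R\le\inf_H\big\{\mathcal A(H)+\lambda\|H\|_*\big\}.
$$

See Appendix A.9. The theorem covers the cross-entropy loss and ReLU networks, including minimizers at kinks.

If $\ell\ge0$, every local minimizer with regularized objective at most $E_0$ has $B\le E_0/\lambda$. A single width, depending only on $\rho$, $\lambda$ and $E_0$, then serves all these minimizers for all depths, block sizes and sample sizes. This width is exponential in $E_0/\lambda$, and we do not claim that it is optimal.

## 5 Related work

Shamir (2018) introduced the comparison with linear predictors, for one block and scalar output. He also observed that regularization can create new local minima. Kawaguchi and Bengio (2019) treated vector outputs and obtained the one-block ERLB. The closest works are Yun et al. (2019) and Chen et al. (2021), compared with our results in Section 3. The ResNEst, its augmentation and the DenseNEst are due to Chen et al. More recently, Zimmermann et al. (2026) showed that a linear skip removes spurious minima in a class of shallow teacher–student problems. Their results do not concern chains of blocks.

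Our proofs borrow several ideas. Moving to a nearby local minimizer of equal risk and applying stationarity there is the method of Laurent and von Brecht (2018), Kawaguchi and Bengio (2019), and Chen et al. Kawaguchi et al. (2019) formulate it in general, including perturbations in the null space of a hidden representation. Directions that no later block reads were exploited by Yun et al. Theorem 1(a) combines these ideas at the last feature that is used suboptimally. Theorem 1(b) adds the polynomial continuation through the chain of blocks.

The transfer of local minima by open maps, used in Proposition 2, is developed by Nouiehed and Razaviyayn (2018) and Levin et al. (2022). Choosing an objective to make a prescribed point spurious, as in Theorem 2, is in the spirit of Waldspurger and Waters (2020). Separating tanh units by their poles goes back at least to Fefferman (1994). Repeating exactly fitted examples to trap a minimizer, as in Proposition 4, is a known device; see for instance Tang et al. (2026).

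Optimality of rank-deficient local minimizers of regularized factorizations is a principle of Bach et al. (2008) and Haeffele and Vidal (2017), and the last step of Theorem 5 follows it. The additional ingredient is a rank bound at local minimizers that is uniform in the depth. Boix-Adsera (2025) studies a related low-rank bias of minimum-norm ResNets.

## Broader impact

These results tell a designer which widths keep a residual network from wasting its own features, and show that the amount read by the blocks matters as much as the amount written. They concern training risk for unconstrained weight matrices and a linear output layer. They do not address convolutional weight sharing, generalization, or the convergence of a particular algorithm.

## References

- F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
- E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.
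- K.-L. Chen, C.-H. Lee, H. Garudadri, and B. D. Rao. ResNEsts and DenseNEsts: Block-based DNN models with improved representation guarantees. *NeurIPS*, 2021.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 1994.
- B. D. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. *CVPR*, 2016.
- K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks*, 2019.
- K. Kawaguchi, J. Huang, and L. P. Kaelbling. Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation*, 2019.
- T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.
- E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.
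- M. Nouiehed and M. Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.
- O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.
- J. Tang, Q. Chen, S. Ding, and C. Fang. Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.
- I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization*, 2020.
- C. Yun, S. Sra, and A. Jadbabaie. Are deep ResNets provably better than linear predictors? *NeurIPS*, 2019.
- J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Proofs

We use two elementary facts.

- **(F1)** If a point minimizes a function on an open ball, every point of that ball with the same value is a local minimizer.
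- **(F2)** Finitely many linearly independent functions remain independent when restricted to a suitable finite set of inputs. Independence on that set survives small perturbations of the values.

### A.1 Proof of Proposition 1

Suppose one regular point exists. By (F2), some maximal minor of the Jacobian of $f$ on a finite set of inputs is nonzero there. This minor is real analytic in $(U,W,\theta)$, so it is nonzero almost everywhere. It therefore suffices to find one regular point. We may take $M=1$, since padding $U$ and $W$ with zeros does not change $Z$.

Choose the parameters as follows.

- $W_0x=s$, the first coordinate of $x$.
- The entries $\alpha_r$ of $U_1,\dots,U_L$ are linearly independent over $\mathbb Q$. Here $r$ runs over the rows of all these matrices.
- The biases $\theta_\nu$ are distinct.
- $W_{L+1}=h\ne0$, and every entry of $W_1,\dots,W_L$ equals $t$.

As $t\to0$, the argument of unit $\nu$ tends to $\zeta_\nu=\alpha_{r(\nu)}s+\theta_\nu$. The derivative of $f$ with respect to this argument is $t\,h\tanh'(\zeta_\nu)+O(t^2)$.

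Divide by $t$ the partial derivatives of $f$ with respect to $\theta$ and to the $Z_{ji}$ with $j\le L$. The resulting family of derivatives converges pointwise as $t\to0$. By (F2), it suffices to prove that the limit family is independent.

A vanishing linear combination of the limits, with coefficients $(\dot Z,\dot\theta)$, reads

$$
\sum_\nu h\tanh'(\zeta_\nu)P_\nu+\sum_{i=0}^L\dot Z_{L+1,i}v_i=0,\qquad
P_\nu=\dot\theta_\nu+\Big(\sum_{i<j(\nu)}\dot Z_{j(\nu),i}\,v_i\Big)_{r(\nu)} .\tag{1}
$$

Here $j(\nu)$ is the block containing $\nu$, and the $v_i$ are the features at $t=0$.

Put $\tau_r=\exp(2\alpha_rs)$. Distinct monomials in the $\tau_r$ are exponentials in $s$ with distinct rates, and such exponentials are independent over the polynomials in $x$. Hence the $\tau_r$ and the coordinates of $x$ are algebraically independent. Since

$$
\tanh\zeta_\nu=1-\frac{2}{1+\exp(2\theta_\nu)\,\tau_{r(\nu)}},\qquad \tanh'=1-\tanh^2,
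$$

equation (1) is an identity of rational functions in independent variables.

Fix $\nu$ and consider the pole $\tau_{r(\nu)}=-\exp(-2\theta_\nu)$. Each $P_{\nu'}$ involves only $x$ and the variables of blocks before $j(\nu')$. Terms with $\nu'\ne\nu$ and $r(\nu')=r(\nu)$ thus have no pole there, because the biases are distinct. Terms with $r(\nu')\neq r(\nu)$, and the second sum in (1), have at most a simple pole. The coefficient of the double pole is therefore a nonzero multiple of $hP_\nu$, and so $P_\nu=0$.

This holds for every $\nu$, so the second sum in (1) vanishes as well. The constant $1$ and the coordinates of $v_0,\dots,v_L$ are independent, since each nonlinear coordinate has a pole shared with no other. Every row $r$ is read by some unit. Hence $\dot\theta=0$ and $\dot Z=0$. ∎

### A.2 Proof of Theorem 1

Let $g_n=\nabla_{\hat y}\ell(\hat y(x^n),y^n)$, and put

$$
C_l=\frac1N\sum_ng_n\,v_l(x^n)^T,\qquad C=\begin{bmatrix}C_0&\cdots&C_L\end{bmatrix}=\nabla\mathcal A(W_{L+1}W).
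$$

Since $\mathcal A$ is convex and differentiable, $\epsilon=0$ if and only if $C=0$. So $C\ne0$. Let $i$ be the largest index with $C_i\ne0$, and fix $b\in\mathbb R^{K_i}$ with $C_ib\ne0$.

**(a)** The features do not depend on $W_{L+1}$. Stationarity in $W_{L+1}$ gives

$$
CW^T=\sum_{l\le i}C_lW_l^T=0 .\tag{2}
$$

As $C_i\ne0$, this proves (O1).

Let $\mathcal K=\bigcap_{i<j\le L}\ker U_j$, with $\mathcal K=\mathbb R^M$ if $i=L$. For $a\in\mathcal K$, replace $W_i$ by $W_i+tab^T$. By induction over the blocks, each $x_l$ with $l\ge i$ moves by $t(b^Tv_i)a$, and no feature changes. The output moves by $t(b^Tv_i)W_{L+1}a$. Stationarity in $t$ gives

$$
(C_ib)^TW_{L+1}a=0\qquad\text{for all }a\in\mathcal K .
$$

Thus $(C_ib)^TW_{L+1}$ lies in the row span of $U_{i+1},\dots,U_L$. This is (O3) with $k=i$ and $c_{L+1}=C_ib$.

Suppose (O2) fails, and take $a\ne0$ with $U_{>i}a=0$. The same replacement now changes neither the features nor the output, so it preserves $\mathcal R$ and $C$. For small $t\ne0$, the new point is a local minimizer by (F1), and it also satisfies (2). Subtracting the two identities gives $t\,C_ib\,a^T=0$, a contradiction. So $i$ is congested.

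**(b)** Let $X_l=[x_l(x^1)\ \cdots\ x_l(x^N)]$. Let $\Psi_j^n$ be the Jacobian of $\psi_j(\cdot\,;\theta_j)$ at $U_jx_{j-1}(x^n)$. Consider the affine space

$$
\mathcal U=\big\{U'=(U'_{i+1},\dots,U'_{L+1}) : U'_jX_{j-1}=U_jX_{j-1}\text{ for all }j>i\big\}.
$$

By induction over the blocks, substituting any $U'\in\mathcal U$ preserves all block arguments, features, representations and outputs on the training set. It therefore preserves $\mathcal R$, the $g_n$ and the $\Psi_j^n$.

At the substituted point, the derivative of the risk along $W_i+tab^T$ at $t=0$ is, by the chain rule,

$$
D(U',a)=\frac1N\sum_n\big(b^Tv_i(x^n)\big)\,g_n^TU'_{L+1}\,(I+W_L\Psi_L^nU'_L)\cdots(I+W_{i+1}\Psi_{i+1}^nU'_{i+1})\,a .\tag{3}
$$

An empty product is the identity. By (F1), $D(U',a)=0$ for all $a$ and all $U'\in\mathcal U$ near the original weights. But (3) is a polynomial in $U'$. Hence

$$
D(U',a)=0\qquad\text{for all }U'\in\mathcal U\text{ and all }a\in\mathbb R^M .\tag{4}
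$$

If $a\notin\operatorname{range}X_{j-1}$, the vector $U'_ja$ can be prescribed arbitrarily within $\mathcal U$. These choices are independent for different $j$.

Suppose that $X_i,\dots,X_L$ all have rank less than $M$. Finitely many proper subspaces do not cover $\mathbb R^M$, so some $a$ lies outside all their ranges. Prescribe $U'_ja=0$ for $i<j\le L$, and $U'_{L+1}a=C_ib$. Each factor $I+W_j\Psi_j^nU_j'$ then fixes $a$, so $D(U',a)=\|C_ib\|^2>0$. This contradicts (4).

Let $k\ge i$ be the smallest index with $\operatorname{rank}X_k=M$. Since $\operatorname{range}X_k\subseteq\operatorname{range}W_{\le k}$, (O4) holds.

To prove (O3), take any $a$ outside the ranges of $X_i,\dots,X_{k-1}$. Prescribe $U'_ja=0$ for $i<j\le k$, and keep $U'_j=U_j$ for $j>k$. Define

$$
\Pi_j^n=(I+W_L\Psi_L^nU_L)\cdots(I+W_j\Psi_j^nU_j),\qquad\Pi_{L+1}^n=I .
$$

The product in (3), applied to $a$, is now $\Pi^n_{k+1}a$. Telescoping gives

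$$
\Pi_{k+1}^n=I+\sum_{j=k+1}^L\Pi_{j+1}^nW_j\Psi_j^nU_j .\tag{5}
$$

Consequently (4) becomes

$$
(C_ib)^TU_{L+1}a+\sum_{j=k+1}^Lc_j^TU_ja=0,\qquad
c_j^T=\frac1N\sum_n\big(b^Tv_i(x^n)\big)\,g_n^TU_{L+1}\Pi_{j+1}^nW_j\Psi_j^n .
$$

The $c_j$ do not depend on $a$, and the admissible $a$ are dense. The identity therefore holds for all $a$, which is (O3). With (O1) and (O2) from part (a), the pair $(i,k)$ is an obstruction.

Finally, let $G=[g_1\ \cdots\ g_N]$, which is nonzero because $C\ne0$. Since $k\ge i$, equation (2) gives

$$
\tfrac1NGX_k^T=\sum_{l\le k}C_lW_l^T=0 .
$$

So $X_k$ has rank $M$ and a nontrivial kernel in $\mathbb R^N$. Hence $M<N$. ∎

### A.3 Proof of Theorem 2

Let $(i,k)$ be an obstruction. Choose $b=(b_0,\dots,b_i)\ne0$ with $W_{\le i}b=0$, and choose $c$ as in (O3). Let $\eta=(Z,\theta)$ be the dense parameters of the given point. Primes denote a nearby ResNEst point, and $\Delta=\eta'-\eta$.

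Define a linear functional of the dense parameters by

$$
\Lambda(\eta')=\sum_{j>k}\sum_{l\le i}c_j^TZ'_{jl}b_l=(c^TU'_{>k})(W'_{\le i}b).
$$

All these blocks of $Z'$ exist because $i\le k$. Also $\Lambda(\eta)=0$.

We show that both factors are $O(\|\Delta\|)$. The products $U'_{>i}W'_{\le i}$ and $U'_{>k}W'_{\le k}$ consist entirely of blocks of $Z'$. By (O2) and (O4), the $M$-th singular values of $U'_{>i}$ and $W'_{\le k}$ exceed some $\gamma>0$ throughout a neighborhood. Therefore

$$
\gamma\|W'_{\le i}b\|\le\big\|(U'_{>i}W'_{\le i}-U_{>i}W_{\le i})\,b\big\|\le\|\Delta\|\|b\|,
$$

$$
\gamma\|c^TU'_{>k}\|\le\big\|c^T(U'_{>k}W'_{\le k}-U_{>k}W_{\le k})\big\|\le\|c\|\|\Delta\| .
$$

Thus $\Lambda(\Delta)=\Lambda(\eta')=O(\|\Delta\|^2)$ at all nearby ResNEst points.

By regularity and (F2), choose inputs $x^1,\dots,x^N$ such that the stacked output $F(\eta)=(f(x^n;\eta))_n$ has a Jacobian $J$ of full column rank. Choose $r$ with $J^Tr=\nabla\Lambda$. Take the stacked labels to be $Y=F(\eta)-\delta r$, with $\delta>0$.

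By Taylor's theorem there are $\mu,\kappa>0$ and a neighborhood, all independent of $\delta$, on which

$$
\|F(\eta')-F(\eta)\|^2\ge\mu\|\Delta\|^2,\qquad
\big|r^T(F(\eta')-F(\eta))\big|=\big|\Lambda(\Delta)+O(\|\Delta\|^2)\big|\le\kappa\|\Delta\|^2 .
$$

Hence

$$
\|F(\eta')-Y\|^2-\|F(\eta)-Y\|^2\ge(\mu-2\delta\kappa)\|\Delta\|^2 .
$$

For $\delta<\mu/(2\kappa)$, the point is a local minimizer of (P).

The gradient of the dense risk at $\eta$ is $(2\delta/N)\nabla\Lambda$. Its part in $Z_{L+1,0},\dots,Z_{L+1,L}$ is

$$
\nabla\mathcal A(W_{L+1}W)=\frac{2\delta}{N}\,c_{L+1}\begin{bmatrix}b^T&0\end{bmatrix}\ne0 .
$$

So $\epsilon>0$. ∎

### A.4 Proof of Theorem 3

**(a)** At a congested index $i$, the matrix $U_{>i}$ has rank $M$ and dependent rows, so $p_i>M$. Assumption 3 then contradicts (O1). Theorem 1(a) gives $\epsilon=0$.

If $M\ge M^*$, then $p_i>M$ implies $q_i\le M$. Almost every $M\times q_i$ matrix then has independent columns.

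**(b)** Choose $i$ with $p_i>M$ and $q_i>M$. At almost every point, any $M$ rows of $U$ are independent, any $M$ columns of $W$ are independent, and, by Proposition 1, the point is regular.

At such a point, (O1), (O2) and (O4) hold with $k=i$. Select $M+1$ rows of $U_{>i}$, including a row of $U_{L+1}$. They satisfy a nontrivial linear relation. All its coefficients are nonzero, because any $M$ of the rows are independent. This gives (O3), and Theorem 2 applies. ∎

### A.5 Proof of Proposition 2

We show that the differential of $(U,W)\mapsto(U_jW_i)_{i<j}$ is onto. A family $(\Lambda_{ji})_{i<j}$ orthogonal to its image satisfies

$$
\sum_{j>i}U_j^T\Lambda_{ji}=0\ \text{ for all }i,\qquad\sum_{i<j}\Lambda_{ji}W_i^T=0\ \text{ for all }j .
$$

Suppose the family is nonzero, and choose $\Lambda_{ji}\ne0$ with $i$ maximal. The first identity makes the rows of $U_{>i}$ dependent. The second makes the columns of $W_{\le i}$ dependent. Both matrices have full rank, so $p_i>M$ and $q_i>M$. This contradicts $M\ge M^*$.

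The map $(U,W,\theta)\mapsto(Z,\theta)$ is thus a submersion at the point. It preserves the risk and maps each neighborhood of the point onto a neighborhood of its image. The image is therefore a local minimizer. ∎

### A.6 Proof of Theorem 4

**(a)** Suppose $\epsilon>0$. By Theorem 1(a), some index $i$ is congested, and as in Appendix A.4 this gives $M<p_i\le p$. Under Assumption 2, Theorem 1(b) gives $M<N$ and an obstruction $(i,k)$. By (O1) and (O4), $W_{\le k}$ has dependent columns and rank $M$, so $M<q_k\le q$. This proves (a).

For (b) and (c) we use pairs of examples that the network does not distinguish.

**Lemma 1.** *Fix a parameter point, unit vectors $b\in\mathbb R^{N_{in}}$ and $c\in\mathbb R^{N_o}$, and inputs $\xi^1,\dots,\xi^m$ orthogonal to $b$. Assume the following.*

1. *$W_0b=0$ and $c^TW_{L+1}=0$.*
2. *The vectors $x_L(\xi^n)$ span $\mathbb R^M$.*
3. *Near each $W_0\xi^n$, the map $x_0\mapsto x_L$ is continuously differentiable jointly in $x_0$ and the parameters. Its Jacobians $J_n=\partial x_L/\partial x_0$ satisfy $\bigcap_n\ker(W_{L+1}J_n)=\{0\}$.*

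*Then for small $\delta>0$, the point is a local minimizer of the squared loss on the $2m$ examples*

$$
\big(\xi^n\pm b,\ \hat y(\xi^n)\pm\delta c\big),
$$

*where the two signs agree. Its risk is $\delta^2$ and its ERLB is zero.*

*Proof.* Since $W_0b=0$, the inputs $\xi^n\pm b$ have the same nonlinear features and output as $\xi^n$. So the risk is $\delta^2$. Adding $\delta cb^Tx$ to the output fits all examples, so the ERLB is zero.

At a nearby point, put $w=W_0'b$ and $u=(W'_{L+1})^Tc$. Let $\bar x^n$ and $\tilde x^n$ be half the sum and half the difference of $x'_L(\xi^n+b)$ and $x'_L(\xi^n-b)$. Then $\tilde x^n=J_n'w$, where $J_n'$ is the average of the perturbed Jacobian over the segment joining $W_0'\xi^n\pm w$. As the perturbation tends to zero, $\bar x^n\to x_L(\xi^n)$ and $J_n'\to J_n$.

By conditions 2 and 3, there are $\mu,\kappa>0$ and a neighborhood, all independent of $\delta$, on which

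$$
\sum_n(u^T\bar x^n)^2\ge\mu\|u\|^2,\qquad\sum_n\|W'_{L+1}J_n'w\|^2\ge\mu\|w\|^2,\qquad\sum_n\|J_n'\|\le\kappa .
$$

By the parallelogram law, half the total squared error equals

$$
\sum_n\|W'_{L+1}\bar x^n-\hat y(\xi^n)\|^2+\sum_n\|W'_{L+1}J_n'w-\delta c\|^2 .
$$

In the first sum keep only the components along $c$, using $c^T\hat y(\xi^n)=0$. Expand the second sum. The total is at least

$$
\mu\|u\|^2+\mu\|w\|^2-2\delta\kappa\|u\|\|w\|+m\delta^2 .
$$

For $\delta\le\mu/\kappa$ this is at least $m\delta^2$, the value at the original point. ∎

**A smaller network.** Let $d=N_{in}-1$ for (b), and $d=N_{in}-N_o$ for (c). We first build a network with the given blocks and width, $d$ inputs and $N_o-1$ outputs, that satisfies conditions 2 and 3.

Its matrix $U$ has $p-1\ge M$ rows, and its matrix $W$ has $q-N_{in}+d\ge M$ columns. A generic choice gives both matrices rank $M$ and makes every entry of $UW$ nonzero. Now multiply $W_1,\dots,W_L$ by a scalar $t$.

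At $t=0$, on the line $x=se_1$, unit $\nu$ computes $\sigma(\alpha_\nu s+\theta_\nu)$ with $\alpha_\nu\ne0$. Choose the biases so that the numbers $-\theta_\nu/\alpha_\nu$ are distinct. Each unit then has a singularity in $s$ that no other unit has: a kink for ReLU, and a complex pole for tanh. Two families are therefore linearly independent at $t=0$:

- the coordinates of the feature vector $v$;
- the constant $1$ together with the derivatives $\sigma'$ of all units, evaluated at their arguments.

By (F2), choose a finite set $S$ of inputs on which both families are independent. For ReLU, choose $S$ away from all kinks. This is possible because the features are continuous and the second family is independent already off the kinks. For small $t$, the set $S$ still avoids the kinks.

For small $t>0$, the features remain independent on $S$, and the scaled $W$ has rank $M$. Hence the vectors $x_L(x)$, $x\in S$, span $\mathbb R^M$.

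Next, telescoping as in (5) gives

$$
W_{L+1}\frac{\partial x_L}{\partial x_0}=U_{L+1}+t\sum_{j=1}^LT_j^t(x)\,U_j,\qquad T_j^t(x)\to T_j^0(x)=W_{L+1}W_j\,\psi_j'(U_jW_0x;\theta_j)\quad(t\to0),
$$

where $W_j$ denotes the unscaled matrix. Consider the linear map

$$
(z_1,\dots,z_{L+1})\mapsto\Big(z_{L+1}+\sum_{j\le L}T_j^t(x)z_j\Big)_{x\in S},\qquad z_j\in\mathbb R^{R_j}.
$$

At $t=0$ its value at $x$ is $z_{L+1}+\sum_\nu h_\nu\,\sigma'_\nu(x)\,(z_{j(\nu)})_{r(\nu)}$. Here $\sigma'_\nu(x)$ is the derivative of unit $\nu$, and $h_\nu\ne0$ is a column of $W_{L+1}W_{j(\nu)}$. The map is injective, because the second family is independent and every coordinate is read by some unit. It remains injective for small $t$.

Fix such a $t>0$. If $W_{L+1}(\partial x_L/\partial x_0)a=0$ on $S$, injectivity applied to $(tU_1a,\dots,tU_La,U_{L+1}a)$ gives $Ua=0$. Hence $a=0$.

At most $M$ points of $S$ are needed for spanning, and at most $M$ for the trivial intersection of kernels. Keep these points and call them $s^1,\dots,s^m$, so that $m\le2M$.

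**Restoring the dimensions.** Append $N_{in}-d$ zero columns to $W_0$ and one zero row to $W_{L+1}$. Let $b$ and $c$ be the last coordinate vectors of $\mathbb R^{N_{in}}$ and $\mathbb R^{N_o}$.

For (b), take $\xi^n=(s^n,0)$. For (c), take $\xi^n=(s^n,o^n,0)$, where $o^n\in\mathbb R^{N_o-1}$ is the output of the smaller network at $s^n$. Lemma 1 applies in both cases. In case (c), the linear map $(s,o,\tau)\mapsto(o,\delta\tau)$ fits every example.

There are $2m\le4M\le N$ examples so far. Add $N-2m$ copies of $(\xi^1,\hat y(\xi^1))$. They have zero loss at the given point, so local minimality is preserved. They are also fitted by the exact predictors described above. All block arguments on the data avoid the kinks, so Assumption 2 holds. ∎

### A.7 Proof of Proposition 3

Suppose the slope is zero along every line through the point that keeps the features constant. Define $C$, $i$ and $b$ as in Appendix A.2. The derivations of (2), (O1) and (O3) in part (a) used only such slopes. Since $i$ is not congested, there is a unit vector $a$ with $U_{>i}a=0$.

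Put $c=C_ib$, and let $\tilde b\in\mathbb R^q$ equal $b$ in block $i$ and zero elsewhere. For $\tau>0$, consider the line

$$
W_i(t)=W_i+tab^T,\qquad W_{L+1}(t)=W_{L+1}-t\tau ca^T .
$$

The features are constant along it, and the risk is

$$
\mathcal A\big(W_{L+1}W-t\tau\,ca^TW-t^2\tau\,c\tilde b^T\big).
$$

Its second derivative at $t=0$ is $-2\tau\|c\|^2+O(\tau^2)$, which is negative for small $\tau$. ∎

### A.8 Proof of Proposition 4

Put $\alpha=w_3$, $\beta=w_3w_2u^2$ and $\eta=(w_1,\alpha,\beta)$. The network computes

$$
f_\eta(x)=\alpha(x+w_1x^2)+\beta(x+w_1x^2)^2 .
$$

At $\eta^*=(-1,16,-64)$, this is the second iterate of $x\mapsto4x(1-x)$. Its fixed points are $0$ and the three points of

$$
S=\big\{3/4,\ (5-\sqrt5)/8,\ (5+\sqrt5)/8\big\}.
$$

Also $f_{\eta^*}(1)=0$. Take a closed ball around $\eta^*$ on which $w_1$, $\alpha$, $\beta$, $f_\eta(3/4)$ and $f_\eta(1)-1$ are all nonzero.

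We claim that $Q(\eta)=\sum_{x\in S}(f_\eta(x)-x)^2$ vanishes on this ball only at $\eta^*$. If $Q(\eta)=0$, the quartics $f_\eta(x)-x$ and $f_{\eta^*}(x)-x$ have the same four roots. So

$$
f_\eta(x)-x=\kappa\,(f_{\eta^*}(x)-x)\quad\text{for some }\kappa\ne0 .
$$

The ratio of the cubic to the quartic coefficient of $f_\eta$ is $2/w_1$, so $w_1=-1$. Then $f_\eta(1)=0$, which forces $\kappa=1$. Hence $f_\eta=f_{\eta^*}$, and so $\eta=\eta^*$.

Form a dataset with $n$ copies of each point of $S$ and one copy of the point $1$, all labelled by $y=x$. The total squared error is $nQ(\eta)+(f_\eta(1)-1)^2$. It equals $1$ at the center of the ball, and for large $n$ it exceeds $1$ on the boundary. Its minimum over the ball is thus attained at an interior point. This minimum is positive because $f_\eta(1)\ne1$.

Since $\alpha\ne0$, this point is realized by network weights with $u=1$. The map from weights to $\eta$ is continuous, so these weights are a local minimizer. Finally, $f_\eta(3/4)\ne0$ implies that $x_2$ is nonzero at a training input, which is representation coverage. ∎

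### A.9 Proof of Theorem 5

Matrix norms without a subscript are spectral norms. We use repeatedly that

$$
\sum_{j=1}^L\|W_j\|\|U_j\|\le\|U\|_F\|W\|_F\le B .
$$

**Step 1: the features are bounded.** At any parameter point and for $\|x\|\le1$, we have $\|x_0\|\le\|W_0\|$ and

$$
\|x_j\|\le(1+\|W_j\|\|U_j\|)\|x_{j-1}\|+\|W_j\|\|\theta_j\| .
$$

Iterating and applying the Cauchy–Schwarz inequality gives $\|x_j\|\le e^B\|W\|_F\sqrt{1+2B}$. Since $\|v_j\|\le\|U_j\|\|x_{j-1}\|+\|\theta_j\|$,

$$
\|v\|\le\sqrt{1+\|\theta\|^2}+\|U\|_F\max_j\|x_j\|\le\sqrt{1+2B}\,(1+Be^B).\tag{6}
$$

**Step 2: the risk is controlled by the product $UW$.** Let $(U',W',\theta)$ be a second point with $B'\le B$. Put $E=U'W'-UW$, with blocks $E_{ji}$, and let $v'$ be the features of the second point. Define

$$
\chi_j=\sum_{i<j}E_{ji}v_i',\qquad d_j=\sum_{i\le j}W_i(v_i'-v_i).
$$

Then $d_0=0$, and the stacked vector $\chi=(\chi_1,\dots,\chi_{L+1})$ satisfies $\|\chi\|\le\|E\|_F\|v'\|$.

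The arguments of block $j$ in the two networks differ by $U_jd_{j-1}+\chi_j$. Therefore

$$
\|d_j\|\le(1+\|W_j\|\|U_j\|)\|d_{j-1}\|+\|W_j\|\|\chi_j\|,
$$

and so $\|d_L\|\le e^B\|W\|_F\|\chi\|$. The outputs differ by $U_{L+1}d_L+\chi_{L+1}$, whose norm is at most $(1+Be^B)\|\chi\|$. Applying (6) to $v'$ yields

$$
|\mathcal R'-\mathcal R|\le\Gamma(B)\,\|E\|_F .\tag{7}
$$

**Step 3: the rank bound.** Now fix a local minimizer. For symmetric $S$, the change $(U,W)\mapsto(Ue^{-tS},e^{tS}W)$ preserves $\mathcal R$. Stationarity of $B$ under all these changes gives $U^TU=WW^T$.

Let $r$ be the common rank of $U$ and $W$. If $r=0$, the rank bound is trivial. Otherwise write

$$
U=P\Sigma^{1/2}O^T,\qquad W=O\Sigma^{1/2}Q^T,
$$

where $P,O,Q$ each have $r$ orthonormal columns and $\Sigma$ is diagonal and positive definite.

Replace $\Sigma$ by $\Sigma-tI$ for small $t>0$. Then $B$ decreases by $tr$, and $\|E\|_F=\|tPQ^T\|_F=t\sqrt r$. Local minimality and (7) give $\lambda tr\le\Gamma(B)\,t\sqrt r$. Hence $r\le\Gamma(B)^2/\lambda^2$.

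**Step 4: an unused direction.** If $M>\Gamma(B)^2/\lambda^2$, then $r<M$. Since $U^TU=WW^T$, some unit vector $a$ satisfies both $Ua=0$ and $a^TW=0$.

For unit vectors $b\in\mathbb R^q$ and $c\in\mathbb R^{N_o}$, replace $W$ by $W+tab^T$ and $W_{L+1}$ by $W_{L+1}+tca^T$. No block reads $a$, so the features are unchanged. The matrix $\bar H=W_{L+1}W$ becomes $\bar H+t^2cb^T$, and $B$ increases by $t^2$.

Let $C=\nabla\mathcal A(\bar H)$. Local minimality gives $c^TCb+\lambda\ge0$ for all unit $b$ and $c$, so $\|C\|\le\lambda$. Stationarity under rescaling of $W_{L+1}$ gives $\langle C,\bar H\rangle=-\lambda\|W_{L+1}\|_F^2\le0$. By convexity, for every $H$,

$$
\mathcal A(H)\ge\mathcal R+\langle C,H\rangle-\langle C,\bar H\rangle\ge\mathcal R-\lambda\|H\|_* .
$$

This is the claimed inequality. ∎
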